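# A short proof of convergence and optimality for a price-based coordination scheme of flexible loads

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof that the power-swap scheme of De Paola, Angeli and Strbac converges to the set of Wardrop equilibria. The hypotheses are the original ones: finitely many devices and time slots, feasible tasks and a price that increases strictly with demand. The proof rests on one inequality: the distance travelled in a swap is at most the decrease in the sum of absolute differences between the demands of the slots. No invariance principle or set-valued analysis is needed. The conclusion is also stronger, since every trajectory has finite length and converges to a single equilibrium. A brief argument then shows that every equilibrium minimizes total generation cost, for any convex cost function common to all slots.**

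## I. Introduction

Electric vehicles and other flexible loads can move their consumption to the hours when electricity is cheap. If many of them do so together, those hours become expensive, and some coordination is required. Iterative distributed schemes for this purpose include regularized updates [1], price-based rescheduling [2] and its extension to locational prices [3].

This paper concerns the scheme of De Paola, Angeli and Strbac [4], in which the devices take turns to shift power between two time slots. The main result of [4], its Theorem 1, states that every trajectory approaches the set of Wardrop equilibria. The proof shows that a strictly convex functional decreases and that each device's update map has closed graph. It then applies results on compositions of correspondences and on weak invariance of $\omega$-limit sets, and ends with an induction over the devices. Social optimality, Theorem 2 of [4], is proved separately by reordering time, comparing partial sums and constructing a chain of transfers. The comparison made here is with these proofs, the only ones for these statements that we have been able to examine.

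The proof below uses a different Lyapunov function, whose decrease bounds the *length* of each step. The trajectory therefore converges by a telescoping sum, and it only remains to pass to the limit in the update rule. This is also more direct than the sufficient-decrease approach to two-coordinate descent (see, e.g., [5]). With a quadratic functional, that approach bounds the sum of the *squared* steps, so one must still extract accumulation points and follow them through a round of updates.

The ingredients have precedents. The Lyapunov function is Gini's mean difference, up to normalization, and its decrease under equalizing transfers is classical [6]. The closest use known to us is by Liu, Mou, Morse, Anderson and Yu [7, Lemma 9], for gossip steps that replace two numbers by their average. Proposition 2 is their estimate, written for partial averaging. Hendrickx and Tsitsiklis [8] obtain finite total movement in consensus systems from weighted sums of sorted states. Bounding a step by the drop of a potential is the idea behind Caristi's theorem [9], and selecting a pair that is used infinitely often is standard in coordinate descent. That optimal schedules do not depend on the choice of strictly convex cost is also known [1]. The contribution here is to combine these ideas into an elementary proof of the theorems of [4], with convergence to a single point. No cited result is used in the proofs.

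Sections II and III present the model and the equilibrium conditions. Section IV describes the scheme and states the results, Section V gives an example, and the appendices contain the remaining proofs.

## II. Model of the Loads and of the Market

The model is that of [4]. There are devices $\mathscr N=\{1,\dots,N\}$ and time slots $\mathscr T=\{1,\dots,T\}$ of duration $\tau>0$. Device $j$ needs energy $E_j$, has rated power $P_j$ and can operate in a nonempty set of slots $\mathscr A_j\subseteq\mathscr T$. Its feasible profiles form the set

$$\mathscr U_j:=\Big\{u_j\in\mathbb R^T:\ \tau\sum_{t=1}^T u_{j,t}=E_j,\quad 0\le u_{j,t}\le P_j\,\mathbb 1_{\mathscr A_j}(t)\ \ \forall t\in\mathscr T\Big\}. \tag{1}$$

A schedule is a point $u$ of the closed set $\mathscr U=\mathscr U_1\times\dots\times\mathscr U_N$. Given the inflexible demand $d_t$, the total demand in slot $t$ is

$$D_t(u):=d_t+\sum_{j=1}^N u_{j,t}, \tag{2}$$

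and the price in that slot is $\Pi(D_t(u))$.

*Assumption 1:* $\mathscr U\neq\varnothing$.

*Assumption 2:* $\Pi$ is strictly increasing.

Both assumptions hold throughout. Continuity of $\Pi$ is not required.

## III. Wardrop Equilibrium and Its Characterization

At an equilibrium, no device can lower its bill at the prevailing prices.

*Definition 1:* A schedule $u\in\mathscr U$ is a Wardrop equilibrium if

$$\sum_{t=1}^T\Pi(D_t(u))\,(v_{j,t}-u_{j,t})\ge0\qquad\forall j\in\mathscr N,\ \forall v_j\in\mathscr U_j. \tag{3}$$

The set of these schedules is denoted by $\Omega^*$.

For a pair $s=(t^+,t^-)\in\mathscr A_j^2$, the incentive of device $j$ to move power from $t^-$ to $t^+$ is measured by

$$\gamma(u,j,s):=\big(D_{t^-}(u)-D_{t^+}(u)\big)\,\big(P_j-u_{j,t^+}\big)\,u_{j,t^-}. \tag{4}$$

The last two factors are nonnegative on $\mathscr U$, so $\gamma>0$ exactly when all three factors are positive. The next statement is Proposition 1 of [4], in a form that serves for both convergence and optimality.

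*Proposition 1:* For $u\in\mathscr U$, consider the condition

$$\gamma(u,j,s)\le0\qquad\forall j\in\mathscr N,\ \forall s\in\mathscr A_j^2. \tag{5}$$

1) If (5) holds, then (3) holds with any nondecreasing function $q$ in place of $\Pi$. In particular, $u\in\Omega^*$.

2) If $u\in\Omega^*$, then (5) holds.

*Proof:* 1) The entries of $w=v_j-u_j$ sum to zero, and we may suppose $w\neq0$. Whenever $w_{t^+}>0>w_{t^-}$, both slots lie in $\mathscr A_j$, with $u_{j,t^+}<P_j$ and $u_{j,t^-}>0$. Condition (5) then gives $D_{t^-}(u)\le D_{t^+}(u)$. Hence $\lambda:=\min\{q(D_t(u)):w_t>0\}$ satisfies

$$\big(q(D_t(u))-\lambda\big)\,w_t\ge0\qquad\forall t\in\mathscr T.$$

Summing over $t$ proves the claim.

2) If $\gamma(u,j,s)>0$, device $j$ can feasibly move a small amount of power from $t^-$ to the strictly cheaper slot $t^+$. This violates (3). ■

## IV. Analysis of the Coordination Scheme

### A. Power Swaps and Main Results

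A *swap* of device $j$ on the pair $s=(t^+,t^-)\in\mathscr A_j^2$ subtracts from $u_{j,t^-}$, and adds to $u_{j,t^+}$, the amount

$$\Delta(u,j,s):=\min\Big\{P_j-u_{j,t^+},\ \ u_{j,t^-},\ \ \tfrac12\max\{D_{t^-}(u)-D_{t^+}(u),\,0\}\Big\}. \tag{6}$$

All other entries are unchanged, and the new schedule is feasible. The functions $\gamma$ and $\Delta$ are continuous in $u$. Comparing (4) with (6) shows that, on $\mathscr U$,

$$\Delta(u,j,s)=0\quad\Longrightarrow\quad\gamma(u,j,s)\le0. \tag{7}$$

An *update* of device $j$ is a swap on any pair that maximizes $\gamma(u,j,\cdot)$ over $\mathscr A_j^2$. Let $F_j(u)$ be the set of its possible outcomes. One round of updates is described by $F:=F_N\circ\dots\circ F_1$, which is the correspondence in [4, eq. (19)].

*Definition 2:* A solution is a sequence $\phi(0),\phi(1),\dots$ in $\mathscr U$ with $\phi(k+1)\in F(\phi(k))$ for all $k$.

The analysis uses the following estimate, where $\|\cdot\|_1$ is the sum of the absolute values of all entries.

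*Proposition 2:* Define

$$G(u):=\sum_{1\le t<t'\le T}\big|D_t(u)-D_{t'}(u)\big|. \tag{8}$$

If a swap of amount $\Delta$ takes $u\in\mathscr U$ to $y$, then

$$\|y-u\|_1=2\Delta\le G(u)-G(y). \tag{9}$$

*Proof:* See Appendix I. ■

*Theorem 1:* Under Assumptions 1 and 2, every solution $\phi$ converges to a point $u^*\in\Omega^*$, and

$$\sum_{k=0}^\infty\|\phi(k+1)-\phi(k)\|_1\le G(\phi(0)). \tag{10}$$

In particular, the distance from $\phi(k)$ to $\Omega^*$ tends to zero.

*Proof:* See Appendix II. ■

The last assertion is Theorem 1 of [4]. As there, the initial feasible schedule and the choices among maximizing pairs are arbitrary. The first assertion adds that each device's own profile settles, even when there are infinitely many equilibria.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $g$ be a real convex function on an interval containing all feasible demand values. Put $V(u):=\sum_{t=1}^T g(D_t(u))$. Then

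$$V(u^*)\le V(u)\qquad\forall u^*\in\Omega^*,\ \forall u\in\mathscr U. \tag{11}$$

*Proof:* See Appendix III. ■

This contains Theorem 2 of [4], where $g$ is positive and strictly convex.

### B. Consequences for Implementation

*Remark 1:* The convergence proof uses the cyclic order only to ensure that each device updates infinitely often. It therefore applies to any order with this property, provided that updates occur one at a time and use the current demand.

*Remark 2:* By (9), at most $G(\phi(0))/(2\varepsilon)$ swaps have amount at least $\varepsilon>0$. If the scheme is stopped after the first round in which all swaps are smaller than $\varepsilon$, it runs for at most $1+G(\phi(0))/(2\varepsilon)$ rounds. No bound on the remaining distance to equilibrium is claimed.

## V. An Illustrative Example

Take one device and three slots, with $d=0$, $P_1=1$, $E_1=\tau$ and $\mathscr A_1=\mathscr T$. Start from $\phi(0)=(1,0,0)$, so that $G(\phi(0))=2$.

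Suppose that two entries of the schedule are equal and the third differs from them by $\delta>0$. A maximizing pair then consists of the third slot and one of the other two. Since all entries lie in $[0,1]$, (6) gives $\Delta=\delta/2$. The new schedule has the same form, with gap $\delta/2$.

Consequently $\|\phi(k+1)-\phi(k)\|_1=2^{-k}$ for every $k$, and (10) holds with equality. The example also shows that finite termination, a working hypothesis in [4, Remark 2], can fail.

## VI. Conclusions

For feasible tasks and a strictly increasing price, the convergence theorem of [4] follows from the one-step inequality (9) and a passage to the limit in the update rule. The same argument gives finite length and convergence to a single equilibrium. Optimality for a convex cost common to all slots holds because the equilibrium condition depends only on how the demands are ordered, so that marginal costs can replace prices.

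## Appendix I: Proof of Proposition 2

If $\Delta=0$, then $y=u$. Otherwise two entries of $u$ change by $\Delta$, so $\|y-u\|_1=2\Delta$.

Write $a=D_{t^+}(u)$ and $b=D_{t^-}(u)$. The swap replaces these by $a+\Delta$ and $b-\Delta$, and changes no other demand. It preserves $a+b$ and, since $2\Delta\le b-a$, lowers the term $|a-b|$ of $G$ by exactly $2\Delta$. Each other slot, with demand $c$, contributes two terms involving $a$ or $b$. Their sum is

$$|a-c|+|b-c|=\max\big\{|a+b-2c|,\ |a-b|\big\},$$

which therefore does not increase. Hence $G$ drops by at least $2\Delta$. ■

## Appendix II: Proof of Theorem 1

*Convergence:* List the schedules produced by the individual updates as $x_0,x_1,\dots$, with $x_{kN}=\phi(k)$. Let $\Delta_l$ be the amount swapped between $x_l$ and $x_{l+1}$. Since $G\ge0$, summing (9) gives

$$\sum_{l=0}^\infty\|x_{l+1}-x_l\|_1=2\sum_{l=0}^\infty\Delta_l\le G(x_0).$$

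Thus $\Delta_l\to0$, the sequence $x_l$ converges to some $u^*$ in the closed set $\mathscr U$, and (10) follows from the triangle inequality.

*Equilibrium:* Fix a device $j$. It has finitely many pairs, so it selects some pair $s$ at infinitely many steps $l$. At these steps, $s$ maximizes $\gamma(x_l,j,\cdot)$ and $\Delta(x_l,j,s)=\Delta_l$. By continuity, $s$ maximizes $\gamma(u^*,j,\cdot)$ and $\Delta(u^*,j,s)=0$. By (7), this maximum is at most zero. Hence $u^*$ satisfies (5), and $u^*\in\Omega^*$ by part 1 of Proposition 1. ■

## Appendix III: Proof of Theorem 2

Fix $u^*\in\Omega^*$ and $u\in\mathscr U$. Only finitely many values of $g$ enter $V(u^*)$ and $V(u)$. Replacing $g$ by their piecewise linear interpolant, continued linearly at both ends, we may assume that $g$ is convex on all of $\mathbb R$. Its right derivative $q$ is then finite and nondecreasing, and

$$V(u)-V(u^*)\ \ge\ \sum_{t=1}^T q(D_t(u^*))\big(D_t(u)-D_t(u^*)\big)\ =\ \sum_{j=1}^N\sum_{t=1}^T q(D_t(u^*))\,(u_{j,t}-u^*_{j,t})\ \ge\ 0.$$

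The first inequality is convexity. For the last, $u^*$ satisfies (5) by part 2 of Proposition 1, so each inner sum is nonnegative by part 1. ■

## References

[1] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Transactions on Power Systems*, vol. 28, no. 2, pp. 940–951, 2013.

[2] A. De Paola, D. Angeli, and G. Strbac, "Price-based schemes for distributed coordination of flexible demand in the electricity market," *IEEE Transactions on Smart Grid*, 2017.

[3] X. Gong, A. De Paola, D. Angeli, and G. Strbac, "Distributed coordination of flexible loads using locational marginal prices," *IEEE Transactions on Control of Network Systems*, vol. 6, pp. 1097–1110, 2019.

[4] A. De Paola, D. Angeli, and G. Strbac, "Convergence and optimality of a new iterative price-based scheme for distributed coordination of flexible loads in the electricity market," in *IEEE Conference on Decision and Control*, 2017.

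[5] A. Beck, "The 2-coordinate descent method for solving double-sided simplex constrained minimization problems," *Journal of Optimization Theory and Applications*, vol. 162, no. 3, pp. 892–919, 2014.

[6] H. Dalton, "The measurement of the inequality of incomes," *The Economic Journal*, vol. 30, pp. 348–361, 1920.

[7] J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu, "Request-based gossiping without deadlocks," arXiv:1612.08463, 2016.

[8] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version)," arXiv:1102.2361, 2011.

[9] J. Caristi, "Fixed point theorems for mappings satisfying inwardness conditions," *Transactions of the American Mathematical Society*, vol. 215, pp. 241–251, 1976.
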